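\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\Wh}{\widehat{\mathcal W}}
\newcommand{\bt}{\mathbf t}
\newcommand{\boxnorm}[1]{\|#1\|_\Box}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\newtheorem{ex}[equation]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Structurally consistent graph partitioning is local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A graph partitioning algorithm is \emph{structurally consistent} if it takes convergent sequences of dense graphs to convergent sequences of partitioned graphs. We classify all such algorithms. An algorithm is structurally consistent if and only if it is a uniform limit, in a natural weak sense, of local rules in which each vertex inspects a bounded random sample of the graph. A partition of a graphon is the limiting output of some consistent algorithm if and only if every automorphism of the graphon preserves it. No equivariance or computability is assumed, and the clusters may be unnamed and arbitrarily many.

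It follows that there are graph sequences of modularity arbitrarily close to $1$ on which every consistent algorithm achieves modularity $o(1)$, and that the best consistent approximation ratio for Max-Cut is $1/2$. Randomization removes the obstruction. When the automorphism group is a Lie group, we show that a random choice among boundedly many outputs suffices exactly when a maximal torus preserves the partition.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In this paper we determine which graph partitioning algorithms are continuous in the topology of dense graph limits. Diao, Guillot, Khare, and Rajaratnam \cite{DGKR} call an algorithm \emph{structurally consistent} if it takes every convergent sequence of graphs to a convergent sequence of colored graphs. They proposed this as a criterion for choosing a clustering method, since it gives stability and statistical consistency without a model for the data. They verified it, under nondegeneracy hypotheses, for clustering by continuous node-level statistics such as rooted homomorphism densities, and for normalized spectral clustering.

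These results are sufficient conditions, and they leave two basic questions open. Which algorithms meet the criterion? And which partitions can such algorithms find? For real-valued graph parameters, the first question has a classical answer: a parameter is continuous if and only if it can be estimated from a bounded sample \cite{BCLSV}. We answer both questions for partitions.

The difficulty is that colored graphs are compared only up to isomorphism. Consider a geometric graph on a circle. Its best bisection can be rotated at will, but all the rotated bisections define the same colored graphon. An algorithm that picks one of them, using the vertex labels or microscopic features of the input, is therefore consistent along every sequence converging to this graphon. We show that it must be inconsistent at other graphons arbitrarily nearby. The obstruction is topological, and it turns out to be the only one.

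We now discuss earlier work. Janson, Lo, McDiarmid, Skeja, and Skerman \cite{JLMSS} recently developed the limit theory of mixed colorings, and proved that optimal \emph{values} such as modularity converge along dense graph sequences. Our subject is the choice of the partitions themselves. Maehara and NT \cite{MN} approximate continuous equivariant graphon functions by rooted densities. There equivariance is a hypothesis, while here it is the main thing to be proved. Ben-David, von Luxburg, and P\'al \cite{BLP} showed that symmetry makes risk-minimizing clustering unstable when clusterings are compared point by point. The circle shows that this argument does not apply up to isomorphism. Topological obstructions to continuous choice appear in the work of Dym, Lawrence, and Siegel \cite{DLS} on point clouds of fixed size, and in learning theory \cite{CMY}. The weighted lists of Section \ref{Srandom} are analogous to the weighted frames of \cite{DLS}, except that their size may not grow with the input. Throughout, we rely on the work of Lov\'asz and Szegedy \cite{LS} on automorphisms of graphons.

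The paper is organized as follows. Section \ref{Sreview} recalls the facts we need about graphons, and Section \ref{Soutputs} constructs the limiting output of an algorithm. Sections \ref{Ssym} and \ref{Slocal} contain the two classification theorems. Section \ref{Scost} treats optimization and randomized algorithms. The lemmas of Section \ref{Soutputs} are proved in Appendix \ref{AppA}, and a result on compact Lie groups is proved in Appendix \ref{AppB}.

\subsection{Informal statements of results}

An algorithm is any function that assigns a partition to each finite graph. The parts may carry names from a fixed finite set (a \emph{coloring}), or they may be unnamed and unlimited in number (a \emph{clustering}). In the limit, a point may be divided fractionally among several parts. Our first result identifies the possible limits.\medskip

\noindent\textbf{Theorem \ref{TA}.} (See Section \ref{Ssym}.) \textit{If an algorithm is consistent on a neighborhood of a graphon $W$, then its limiting output at $W$ is preserved by every automorphism of $W$. Conversely, every partition of $W$ with this property is the limiting output of an algorithm that is consistent everywhere.}\medskip

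Our second result identifies the algorithms. It is a converse to the consistency theorem of \cite{DGKR} for homomorphism densities: with soft thresholds and up to approximation, that recipe produces every consistent algorithm.\medskip

\noindent\textbf{Theorem \ref{TB}.} (See Section \ref{Slocal}.) \textit{An algorithm is structurally consistent if and only if it can be weakly approximated, uniformly over all large graphs, by continuous functions of finitely many rooted homomorphism densities.}\medskip

Thus a consistent coloring can be imitated by letting each vertex look at its own bounded sample of the graph, with no coordination between vertices. Theorem \ref{TB} and the first half of Theorem \ref{TA} also hold for rankings, hierarchies, and any other output described by bounded functions of tuples of vertices.

The classification yields an impossibility theorem in the spirit of Kleinberg \cite{Kleinberg}.\medskip

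\noindent\textbf{Theorem \ref{TC}.} (See Section \ref{Scost}.) \textit{There are graph sequences with almost perfect modularity, or an almost perfect cut, on which no structurally consistent algorithm does better than a random partition.}\medskip

One may instead ask a randomized algorithm to be consistent in distribution. Our last result determines when this can be achieved with a bounded number of possible outputs per graph.\medskip

\noindent\textbf{Theorem \ref{TD}.} (See Section \ref{Srandom}.) \textit{Every partition of $W$ is the limiting output of a randomized algorithm that is consistent in distribution. If the automorphism group of $W$ is a Lie group, boundedly many outputs suffice if and only if the orbit of the partition has nonzero Euler characteristic.}\medskip

For instance, a sphere can be consistently cut into hemispheres with boundedly many outputs if and only if its dimension is even.

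\section{Review of dense graph limits and their symmetries}\label{Sreview}

We refer to \cite{BCLSV,Lovasz} for background. A \emph{graphon} is a symmetric measurable function $W:\Omega^2\to[0,1]$, where $(\Omega,\mu)$ is a standard probability space, possibly with atoms. A graph has vertex set $\{1,\dots,n\}$ for some $n$, and is a graphon on this set with the uniform measure. Graphons with the same homomorphism densities are \emph{equivalent}. The equivalence classes form a compact metrizable space $\Wh$, whose topology is generated by the densities.

We have $W_n\to W$ if and only if there are couplings $\nu_n$ of the underlying measures such that $\boxnorm{W_n-W}\to0$, where both graphons are pulled back to $(\Omega_n\times\Omega,\nu_n)$. We call $(\nu_n)$ an \emph{alignment}. For graphs, the notation $G_n\to W$ includes the requirement $|V(G_n)|\to\infty$. Every graphon is such a limit.

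An \emph{$r$-rooted graph} is a simple graph $F$ with $r$ labelled, pairwise nonadjacent vertices. For $x\in\Omega^r$, let $t_x(F,W)$ be its density with the roots held at $x$. For graphons on a common space,
\begin{equation}\label{Ecount}
\int_{\Omega^r}|t_x(F,W)-t_x(F,W')|\,dx\le 2|E(F)|\,\boxnorm{W-W'}.
\end{equation}
Indeed, no edge joins two roots, so the telescoping proof of the Counting Lemma still works when the integral is restricted to a measurable set of root positions.

A graphon is \emph{twin-free} if $x\mapsto W(x,\cdot)\in L^2(\Omega)$ is injective outside a null set. In this case its \emph{automorphism group} $\Gamma=\Gamma(W)$ consists of the measure-preserving bijections $g$, modulo null sets, with $W(gx,gy)=W(x,y)$ almost everywhere. It acts on $L^2(\Omega^r)$ by $gh=h\circ g^{-1}$, and we give it the strong operator topology.

\begin{theorem}[Borgs--Chayes--Lov\'asz \cite{BCL}, Lov\'asz--Szegedy \cite{LS}]\label{TLS}
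Every graphon is equivalent to a twin-free graphon, unique up to isomorphism. If $W$ is twin-free, then $\Gamma$ is compact, and the functions $x\mapsto t_x(F,W)$ span a dense subspace of the $\Gamma$-invariant functions in $L^2(\Omega^r)$.
\end{theorem}

The last assertion is the $L^2$ form of \cite[Theorem 22]{LS}, which says that rooted densities separate the orbits on $r$-tuples. They therefore generate the invariant $\sigma$-algebra, and their span is a unital algebra.

To compare functions on a graphon we use the kernel and seminorms
\[
\kappa_W(x,y):=\exp\Big(\int W(x,z)W(y,z)\,dz-1\Big),\qquad
\|h\|_W^2:=\langle h,\kappa_W^{\otimes r}h\rangle\quad(h\in L^2(\Omega^r)).
\]
Note that $\|h\|_W\le\|h\|_2$. For a graph $G$ on $n$ vertices and $r=1$,
\[
\|h\|_G^2=\mathbb E\Big(\frac1n\sum_{v\in N(Z)}h(v)\Big)^2,
\]
where $N(Z)$ is the common neighborhood of a Poisson$(1)$ number of random vertices. So two sets of vertices are close in this seminorm when they have nearly equal shares of most common neighborhoods.

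\begin{lemma}\label{Lkappa}
The operator $\kappa_W$ is compact and positive semidefinite, and
\[
\|\kappa_W-\kappa_{W'}\|_2^2\le\|\kappa_W-\kappa_{W'}\|_1\le4\boxnorm{W-W'}.
\]
If $W$ is twin-free, then $\kappa_W$ is injective. Its eigenspaces are then finite-dimensional $\Gamma$-invariant spaces of bounded functions with dense span, and $\|\cdot\|_W$ induces the weak topology on bounded subsets of $L^2(\Omega^r)$.
\end{lemma}

\begin{proof}
The integral operator of $W-W'$ maps $[0,1]$-valued functions to functions of $L^1$ norm at most $2\boxnorm{W-W'}$. Applying this twice gives the inequality. Next,
\[
\langle h,\kappa_Wh\rangle=e^{-1}\sum_{k\ge0}\frac1{k!}\int_{\Omega^k}\Big(\int h(x)\prod_{i=1}^kW(x,z_i)\,dx\Big)^2dz.
\]
If this vanishes, then $h$ is orthogonal to the unital algebra generated by the functions $\int W(\cdot,z)\phi(z)\,dz$ with $\phi$ bounded. When $W$ is twin-free, countably many of these functions separate points outside a null set. The algebra is then dense, so $h=0$. The remaining claims follow from the spectral theorem and $0\le\kappa_W\le1$.
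\end{proof}

\section{Limit theory for the outputs of algorithms}\label{Soutputs}

We treat colorings, clusterings, and other outputs together. The lemmas in this section are proved in Appendix \ref{AppA}.

\subsection{Procedures and consistency}

Fix a countable set $S$ and arities $r(s)\ge1$ for $s\in S$. An \emph{output} on $W$ is a family $f=(f^s)$ of measurable functions $f^s:\Omega^{r(s)}\to[0,1]$. The set $\F(W)$ of outputs is compact and metrizable in the product of the weak topologies. A \emph{procedure} is any function assigning to each graph $G$ an output $f_G\in\F(G)$.

For a coloring algorithm, $S$ is the finite set of colors and $f^s_G$ is the indicator of color $s$. For a clustering algorithm, $S=\{2,3,\dots\}$ and $f^r_G(v_1,\dots,v_r)$ indicates that $v_1,\dots,v_r$ lie in one cluster.

A \emph{test} $H=(F;s_1,\dots,s_m)$ consists of $m\ge0$ elements of $S$ and a rooted graph $F$ with $\sum_j r(s_j)$ roots. Put
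\[
t(H,W,f):=\langle f^{s_1}\otimes\cdots\otimes f^{s_m},\,t_\bullet(F,W)\rangle .
\]
The \emph{profile} $\bt(W,f)$ is the list of these numbers. It lies in a countable product $\mathcal Q$ of unit intervals, on which we fix a compatible metric.

\begin{definition}
A procedure is \emph{consistent at $W$} if $\bt(G_n,f_{G_n})$ converges whenever $G_n\to W$. It is \emph{structurally consistent} if it is consistent at every graphon.

A \emph{randomized procedure} assigns to each $G$ a finitely supported distribution on $\F(G)$. It has \emph{list size at most $L$} if every support has at most $L$ elements. It is \emph{consistent in law at $W$} if the law of $\bt(G_n,f_{G_n})$ converges weakly whenever $G_n\to W$.
\end{definition}

By interlacing sequences, the limiting law depends only on the class of $W$. We denote it by $\Lambda(W)$. Lemma \ref{Lmixed} shows that for colorings we recover the notion of \cite{DGKR}.

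\subsection{Limit outputs}

Given an alignment of $W_n$ with $W$, let $M_n:L^2(\Omega_n^r)\to L^2(\Omega^r)$ be conditional expectation under $\nu_n^r$.

\begin{lemma}\label{Ltransport}
The map $f\mapsto\bt(W,f)$ is continuous on $\F(W)$. For aligned $W_n\to W$, outputs $f_n\in\F(W_n)$, and uniformly bounded functions $h_n$ on $\Omega_n^r$,
\[
t(H,W_n,f_n)-t(H,W,M_nf_n)\to0,\qquad \|h_n\|_{W_n}-\|M_nh_n\|_W\to0 .
\]
\end{lemma}

\begin{lemma}\label{Lorbit}
Let $W$ be twin-free, and let $f,f'$ be outputs, or more generally families of real $L^2$ functions. All their test values agree if and only if $f'=gf$ for some $g\in\Gamma$.
\end{lemma}

Hence a procedure is consistent at a twin-free $W$ if and only if the weak limit points of $M_nf_{G_n}$, over all aligned sequences $G_n\to W$, lie in a single $\Gamma$-orbit. We call any member of this orbit a \emph{limit output} at $W$.

\begin{lemma}\label{Llaw}
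Suppose a randomized procedure is consistent in law on $U\subset\Wh$. Then $\Lambda$ is continuous on $U$, and $\Lambda(W)$ is supported on $\{\bt(W,f):f\in\F(W)\}$. If the list size is at most $L$, this support has at most $L$ points.
\end{lemma}

\subsection{Mixed partitions}

For colorings, let $\Delta$ be the simplex of probability vectors on $S$. For clusterings, let $\Delta=\{a\in\ell^2:a_i\ge0,\ \sum a_i\le1\}$. A \emph{mixed partition} of $W$ is a measurable map $p:\Omega\to\Delta$. A vertex at $x$ joins part $i$ with probability $p_i(x)$, and is a singleton with the remaining probability. These are the mixed colorings of \cite{JLMSS}, and a position-dependent form of Kingman's paintbox \cite{Kingman}. The associated output is
\[
f_p^s:=p_s\quad\text{for colorings},\qquad f^r_p:=\sum_ip_i^{\otimes r}\quad\text{for clusterings}.
\]

\begin{lemma}\label{Lmixed}
Consider colorings or clusterings, and let $W$ be twin-free.
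\begin{enumerate}
\item An algorithm is consistent at $W$ if and only if, for all $k$ and all $G_n\to W$, the law of the partitioned graph induced on $k$ random vertices of $G_n$ converges. Its limit outputs then have the form $f_p$, and the limiting laws are obtained by sampling from $(W,p)$.
\item For clusterings, $f_p$ determines the nonzero $p_i$ up to order.
\item On any probability space, $\|f^s_p-f^s_q\|_1\le r(s)\|p-q\|_{L^2(\ell^2)}$.
\item Every mixed partition $p$ of an $n$-vertex graph $G$ can be \emph{rounded} to a partition whose profile is within $o(1)$ of $\bt(G,f_p)$ as $n\to\infty$, uniformly in $G$ and $p$.
\end{enumerate}
\end{lemma}

We call $p$ \emph{symmetric} if $f_p$ is $\Gamma$-invariant. For colorings this means that each $p_s$ is invariant. For clusterings it means that every automorphism permutes the functions $p_i$.

\section{Consistency and symmetry}\label{Ssym}

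We now determine the limit outputs of consistent algorithms.

\begin{utheorem}\label{TA}
Let $W$ be a twin-free graphon with automorphism group $\Gamma$.
\begin{enumerate}
\item If a procedure is consistent on a neighborhood of $W$ in $\Wh$, then its limit output at $W$ is $\Gamma$-invariant.
\item For every symmetric mixed partition $p$ of $W$, there is a structurally consistent coloring, respectively clustering, algorithm whose limit output at $W$ is $f_p$.
\end{enumerate}
\end{utheorem}

\begin{ex}
Take a stochastic block model whose connection matrix has distinct rows. Its planted partition is always the limit output of a structurally consistent clustering algorithm. The blocks can be given distinct \emph{names} consistently if and only if no nontrivial permutation preserves both the block sizes and the matrix.
\end{ex}

\subsection{Consistent procedures preserve symmetry}

The idea is to attach to $W$ a few very light points, which we call landmarks. They destroy enough symmetry that we can read off which of the isomorphic copies of the output has been chosen. We then move the landmarks.

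Fix a finite set $S_0\subset S$ and a sum $V$ of finitely many eigenspaces of $\kappa_W$. The image $K$ of $\Gamma$ in $O(V)$ is a compact Lie group. Let
\[
R:=\bigoplus_{s\in S_0}V^{\otimes r(s)},\qquad
\Theta_N:=\{\theta:\R^N\to V\text{ linear}:\ \theta\theta^*=I\}\quad(N\ge\dim V).
\]
The group $K$ acts orthogonally on $R$, and acts on the Stiefel manifold $\Theta_N$ by composition. The orthogonal projection $P:\F(W)\to R$ is continuous and equivariant. We allow lists in the next statement for use in Section \ref{Srandom}.

\begin{prop}\label{Pland}
Suppose a randomized procedure of list size at most $L$ is consistent in law near $W$, and $\Lambda(W)$ is the point mass at $\bt(W,f)$. Let $B\subset R$ be an open neighborhood of the orbit $K\cdot Pf$. Then there is a continuous $K$-equivariant map $\Psi$ from $\Theta_N$ to the probability measures on $R$ supported on at most $L$ points, such that $\Psi(\theta)(B)>1/2$ for all $\theta$.
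\end{prop}

\begin{proof}
Choose $c>0$ with $c\|h\|_\infty\le\frac14\|h\|_2$ on $V$. Adjoin to $\Omega$ atoms $a_1,\dots,a_N$ of masses $\epsilon,2\epsilon,\dots,N\epsilon$, and rescale $\mu$ to keep total mass $1$. Excluding countably many $\epsilon$, no atom in $\Omega$ has the same mass as a landmark $a_i$. For $\theta\in\Theta_N$, extend $W$ to a graphon $W_\theta$ by
\[
W_\theta(a_i,a_j):=\mathbf 1_{i=j},\qquad W_\theta(a_i,x):=\tfrac12+c\,(\theta e_i)(x)\quad(x\in\Omega).
\]
This graphon is twin-free, because only the row of $a_i$ takes the value $1$ at $a_i$. It depends continuously on $\theta$ in the supremum norm. It tends to $W$ uniformly in $\theta$ as $\epsilon\to0$, so $\Lambda(W_\theta)$ is defined for small $\epsilon$.

An automorphism of $W_\theta$ fixes each landmark, by the choice of masses. It therefore restricts to an element of $\Gamma$ fixing each $\theta e_i$. These functions span $V$, so it acts trivially on $R$. By Lemma \ref{Lorbit}, the formula
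\[
\psi\big(\theta,\bt(W_\theta,f')\big):=P(f'|_\Omega),\qquad f'\in\F(W_\theta),
\]
defines a function on the set $Z\subset\Theta_N\times\mathcal Q$ of such pairs. The space $\F(W_\theta)$ does not depend on $\theta$, and $(\theta,f')\mapsto(\theta,\bt(W_\theta,f'))$ is a continuous surjection from a compact space onto $Z$. It is thus a quotient map, and $\psi$ is continuous. Let $\Psi(\theta)$ be the image of $\Lambda(W_\theta)$ under $\psi(\theta,\cdot)$. By Lemma \ref{Llaw}, $\Psi$ is well defined and continuous, and its values are supported on at most $L$ points.

Let $g\in\Gamma$ have image $k\in K$. Extended by the identity on the landmarks, $g$ is an isomorphism from $W_\theta$ to $W_{k\theta}$. Hence $\Lambda(W_{k\theta})=\Lambda(W_\theta)$ and $\psi(k\theta,z)=k\psi(\theta,z)$. So $\Psi$ is equivariant.

Finally, suppose that $\Psi(\theta_n)(B)\le1/2$ for some $\epsilon_n\to0$ and $\theta_n\in\Theta_N$. Since $\Lambda(W_{\theta_n})\to\Lambda(W)$, we can choose $f_n\in\F(W_{\theta_n})$ with
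\[
\bt(W_{\theta_n},f_n)\to\bt(W,f),\qquad P(f_n|_\Omega)\notin B.
\]
Deleting the landmarks changes each test value by $O(\epsilon_n)$. Any weak limit point $f'$ of $f_n|_\Omega$ therefore has the profile of $f$, and lies in $\Gamma f$ by Lemma \ref{Lorbit}. But $Pf'\notin B$, a contradiction. Thus every sufficiently small admissible $\epsilon$ works.
\end{proof}

\begin{lemma}\label{Ldegree}
Let a compact Lie group $K$ act orthogonally on $R$, and let $u\in R$. If the orbit map $K\to Ku$ is homotopic to a constant, then $Ku=\{u\}$.
\end{lemma}

\begin{proof}
The orbit map is a fiber bundle. Lift the homotopy, starting from the identity of $K$. This deforms the identity to a map with image in a single fiber. A self-map of a closed manifold that is homotopic to the identity has degree one modulo $2$ on each component, and so is surjective. Hence the fiber is all of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TA}(1)]
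Let $f$ be a limit output, and fix $S_0$ and $V\cong\R^m$. The orbit $O=K\cdot Pf$ is a compact submanifold of $R$. On a small invariant neighborhood $B$, the nearest-point map $\pi:B\to O$ is continuous and equivariant. Proposition \ref{Pland} with $L=1$ gives an equivariant map $\pi\circ\Psi:\Theta_{2m}\to O$. In block notation, put
\[
\theta(k,t):=(k\cos t,\ I\sin t)\in\Theta_{2m},\qquad k\in K,\ 0\le t\le\pi/2.
\]
At $t=0$, the map $k\mapsto\pi\Psi(\theta(k,t))$ is the orbit map of a point of $O$. At the other endpoint it is constant. By Lemma \ref{Ldegree}, $O$ is a point. As $S_0$ and $V$ were arbitrary and the eigenspaces have dense span, $f$ is $\Gamma$-invariant.
\end{proof}

\subsection{Symmetric partitions are attained}

For the converse we transport functions from $W$ to every other graphon, continuously and with no ambiguity beyond the action of $\Gamma$. The construction adapts the slice theorem for compact group actions \cite{Bredon}, using spectral truncations as in \cite{Szegedy}.

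\begin{prop}\label{Pslice}
Let $W$ be twin-free. To each graphon $W'$ on $\Omega'$ one can assign a nonempty set $\mathcal T(W')$ of linear contractions $L^2(\Omega)\to L^2(\Omega')$ such that:
\begin{enumerate}
\item $\mathcal T(W')=T\Gamma$ for each $T\in\mathcal T(W')$, and $\mathcal T(W)=\Gamma$.
\item If $(\nu_n)$ aligns $W_n$ with $W'$ and $T_n\in\mathcal T(W_n)$, then there are a subsequence and $T\in\mathcal T(W')$ such that $\|T_nh-Th\|_{L^2(\nu_n)}\to0$ for all $h$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $2=\tau_0>\tau_1>\cdots\to0$ avoiding the eigenvalues of $\kappa_W$. Let $E_j(W')$ be the spectral subspace of $\kappa_{W'}$ for $(\tau_j,\tau_{j-1}]$. Put $E_j=E_j(W)$ and $V_j=E_1\oplus\cdots\oplus E_j$, and let $K_j$ be the image of $\Gamma$ in $O(V_j)$. A \emph{$j$-frame} of $W'$ is a linear isometry $u:V_j\to L^2(\Omega')$ that maps $E_i$ onto $E_i(W')$ for all $i\le j$.

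Suppose $W_n\to W'$ is aligned, and $\tau_1,\dots,\tau_j$ are not eigenvalues of $\kappa_{W'}$. By Lemma \ref{Lkappa}, the same holds for $\kappa_{W_n}$ when $n$ is large. Moreover, for $i\le j$ the projections of $L^2(\nu_n)$ onto $E_i(W_n)$ and $E_i(W')$ differ by $o(1)$ in norm. So any $j$-frames $u_n$ of $W_n$ have a subsequence \emph{converging} to a $j$-frame $u$ of $W'$, meaning that $\|u_nh-uh\|_{L^2(\nu_n)}\to0$ for $h\in V_j$.

We construct open sets $\Wh=U_0\supset U_1\supset\cdots$ containing $W$. For $W'\in U_j$, the numbers $\tau_1,\dots,\tau_j$ will not be eigenvalues of $\kappa_{W'}$, and certain $j$-frames of $W'$ will be called \emph{normal}. We require that:
\begin{itemize}
\item[(i)] the normal $j$-frames of $W'$ form one orbit $uK_j$, and restrict to normal $(j-1)$-frames;
\item[(ii)] the inclusion $\iota:V_j\to L^2(\Omega)$ is a normal frame of $W$;
\item[(iii)] a limit of normal $j$-frames along $W_n\to W'\in U_j$ is normal.
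\end{itemize}
The case $j=0$ is trivial. Assume the construction is complete for $j-1$. For a $j$-frame $u$, let $\beta(W',u)$ be the list of multilinear forms
\[
(h_1,\dots,h_m)\mapsto\langle uh_1\otimes\cdots\otimes uh_m,\,t_\bullet(F,W')\rangle
\]
on $V_j$, where $F$ ranges over the rooted graphs with at most $D$ vertices. It lies in a finite-dimensional orthogonal representation of $O(V_j)$, and $\beta(W',uk)=k^{-1}\beta(W',u)$. By \eqref{Ecount}, it is continuous under convergence of frames.

Put $\beta_0=\beta(W,\iota)$. The stabilizers of $\beta_0$ decrease with $D$. Their intersection is $K_j$, by Lemma \ref{Lorbit} applied to a basis of $V_j$. A decreasing sequence of compact Lie groups stabilizes, so we may fix $D$ for which the stabilizer equals $K_j$.

Call a $j$-frame \emph{admissible} if it extends a normal $(j-1)$-frame. For $W'$ near $W$, the admissible frames form one orbit of $K':=K_{j-1}\times O(E_j)\supset K_j$. If $W_n\to W$, then admissible frames of $W_n$ converge subsequentially to elements of $\iota K'$, by the induction hypothesis. We can therefore choose $U_j$ so small that, for all $W'\in U_j$ and all admissible $u$, the vector $\beta(W',u)$ lies in a tubular neighborhood of $K'\beta_0$.

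Declare an admissible $u$ to be normal if the point of $K'\beta_0$ nearest to $\beta(W',u)$ is $\beta_0$. The nearest-point map is equivariant and $\beta_0$ has stabilizer $K_j$, which gives (i). Property (ii) is clear, and (iii) follows from continuity. This completes the induction.

Choose continuous $\chi_j:\Wh\to[0,1]$ vanishing outside $U_j$, with $\chi_j(W)=1$. Let $Q_j$ be the projection onto $E_j$. Define $\mathcal T(W')$ to consist of the contractions
\[
T=\sum_{j\ge1:\,W'\in U_j}\chi_j(W')\,uQ_j ,
\]
where $u$ restricts to a normal frame on each $V_j$ occurring in the sum. Such $u$ exist because $K_j\to K_{j-1}$ is onto. By (i) and the compactness of $\Gamma$, they form one $\Gamma$-orbit. With (ii), this proves (1).

For (2), use a diagonal argument to make the frames converge for every $j$ with $W'\in U_j$. The limits are normal by (iii). For all other $j$ we have $\chi_j(W_n)\to0$. This gives convergence on each $V_j$, and hence on $L^2(\Omega)$.
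\end{proof}

Let $\Pi$ be the nearest-point projection onto the closed convex set $\Delta$. It is $1$-Lipschitz and commutes with permutations of the coordinates. Fix any mixed partition $p$ of $W$. For $T\in\mathcal T(W')$, define a continuous function $b_T:\Gamma\to\mathcal Q$ by
\[
b_T(g):=\bt\big(W',f_{\Pi(Tgp)}\big),
\]
where $T$ and $g$ act on each coordinate of $p$. In the setting of Proposition \ref{Pslice}(2), if $g_n\to g$ then $\|T_ng_np-Tgp\|_{L^2(\nu_n;\ell^2)}\to0$, because $\sum_i\|p_i\|_2^2\le1$. By Lemma \ref{Lmixed}(3), inequality \eqref{Ecount}, and the compactness of $\Gamma$, it follows that along the subsequence
\begin{equation}\label{Eb}
b_{T_n}\to b_T\quad\text{uniformly on }\Gamma.
\end{equation}

\begin{proof}[Proof of Theorem \ref{TA}(2)]
Given a graph $G$, choose $T\in\mathcal T(G)$ and output a rounding of $\Pi(Tp)$. Since $p$ is symmetric, each $b_T$ is constant, and its value $\Phi(W')$ does not depend on $T\in\mathcal T(W')$. If $G_n\to W'$, then by \eqref{Eb} and Lemma \ref{Lmixed}(4), every subsequence of the output profiles has a further subsequence tending to $\Phi(W')$. So the algorithm is structurally consistent. Taking $T=I$ gives $\Phi(W)=\bt(W,f_p)$.
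\end{proof}

\begin{remark}
The neighborhood in Theorem \ref{TA}(1) is needed. For an arbitrary $p$, the algorithm just described is still consistent at the single graphon $W$, with limit output $f_p$.
\end{remark}

\section{Consistency and locality}\label{Slocal}

\begin{definition}
A \emph{local statistic} of arity $r$ is a rule
\[
\ell_W(x)=\phi\big(t_x(F_1,W),\dots,t_x(F_k,W)\big),\qquad x\in\Omega^r,
\]
where $F_1,\dots,F_k$ are fixed $r$-rooted graphs and $\phi:[0,1]^k\to[0,1]$ is continuous.
\end{definition}

By the law of large numbers, $\ell_G(x)$ can be estimated to any fixed accuracy and confidence from the subgraph induced on $x$ and a bounded number of random vertices. Ordinary homomorphism densities are local statistics, since the roots may be isolated.

\begin{utheorem}\label{TB}
Let $U\subset\Wh$ be open. The following are equivalent for any procedure.
\begin{enumerate}
\item It is consistent at every point of $U$.
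\item For every compact $\mathcal K\subset U$, every $s\in S$, and every $\epsilon>0$, there is a local statistic $\ell$ such that
\[
\limsup_{n\to\infty}\|f^s_{G_n}-\ell_{G_n}\|_{G_n}\le\epsilon\qquad\text{whenever }G_n\to W\in\mathcal K.
\]
\end{enumerate}
In particular, a procedure is structurally consistent if and only if, for all $s$ and $\epsilon$, some local statistic satisfies $\|f^s_G-\ell_G\|_G\le\epsilon$ for all but finitely many graphs $G$.
\end{utheorem}

\begin{proof}
We take all limit graphons to be twin-free. By \eqref{Ecount} and uniform continuity, every local statistic satisfies
\begin{equation}\label{Elocal}
\|\ell_{G_n}-\ell_W\|_{L^1(\nu_n^r)}\to0
\end{equation}
along every aligned sequence $G_n\to W$.

Assume (1), and let $f$ be the limit output at $W\in\mathcal K$. By Theorem \ref{TA}(1), its orbit is a single point. Hence $M_nf_{G_n}\to f$ weakly along every aligned sequence. By Theorem \ref{TLS}, the invariant function $f^s$ is within $L^2$ distance less than $\epsilon$ of a linear combination of rooted densities. Truncating this combination to $[0,1]$ gives a local statistic $\ell$ with $\|f^s-\ell_W\|_2<\epsilon$. By Lemma \ref{Ltransport} and \eqref{Elocal},
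\[
\|f^s_{G_n}-\ell_{G_n}\|_{G_n}\to\|f^s-\ell_W\|_W<\epsilon
\]
whenever $G_n\to W$. So $\|f_G^s-\ell_G\|_G<\epsilon$ for all sufficiently large graphs $G$ in some neighborhood of $W$.

We may take this neighborhood to be $\{\chi>0\}$, where $\chi\ge0$ is a continuous function of finitely many homomorphism densities. Cover $\mathcal K$ by finitely many such neighborhoods, with data $(\chi_i,\ell^i)$, and choose $0<c<\min_{\mathcal K}\sum_i\chi_i$. Then
\[
\ell:=\frac{\sum_i\chi_i\ell^i}{\max(c,\sum_i\chi_i)}
\]
is a local statistic. Near $\mathcal K$ it is a convex combination of those $\ell^i$ with $\chi_i>0$. The triangle inequality gives (2).

Conversely, apply (2) with $\mathcal K=\{W\}$. By Lemma \ref{Ltransport} and \eqref{Elocal}, every weak limit point of $M_nf^s_{G_n}$, along any aligned sequence, is within $\epsilon$ of $\ell_W$ in the norm $\|\cdot\|_W$. As $\epsilon$ is arbitrary, there is only one limit point. This gives (1). The last assertion follows by taking $\mathcal K=\Wh$, since every infinite set of graphs contains a convergent sequence.
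\end{proof}

\begin{remark}
For colorings, we may replace truncation by $\Pi$ in this proof. When $U=\Wh$, the approximating statistics $(\ell^s)_{s\in S}$ then take values in $\Delta$, and rounding them gives structurally consistent algorithms.

The seminorm in Theorem \ref{TB} cannot be replaced by the $L^1$ norm. A rounding of the constant statistic $1/2$ is consistent, while every local statistic is constant on a complete graph. When the limit output is not fractional, however, the approximation does hold vertex by vertex.
\end{remark}

\begin{cor}
Suppose a procedure is consistent near a twin-free $W$, and the component $f^s$ of its limit output takes values in $\{0,1\}$.
\begin{enumerate}
\item For each $\epsilon>0$ there is a local statistic $\ell$ with $\limsup\|f^s_{G_n}-\ell_{G_n}\|_1\le\epsilon$ whenever $G_n\to W$.
\item If $G_n\to W$, and $G_n'$ is a graph on the same vertices with $\boxnorm{G_n-G_n'}\to0$, then $\|f^s_{G_n}-f^s_{G_n'}\|_1\to0$.
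\end{enumerate}
\end{cor}

\begin{proof}
Since $M_nf^s_{G_n}\to f^s$ weakly,
\[
\|f^s_{G_n}-f^s\|_{L^1(\nu_n^{r(s)})}=\langle M_nf^s_{G_n},1-f^s\rangle+\langle1-M_nf^s_{G_n},f^s\rangle\to0 .
\]
For (1), combine this with \eqref{Elocal} and the $L^2$ approximation of $f^s$ above. For (2), note that $(\nu_n)$ also aligns $G_n'$ with $W$.
\end{proof}

\section{The cost of consistency}\label{Scost}

\subsection{Modularity and Max-Cut}

The \emph{modularity} of a clustering of a graph with $m$ edges is
\[
\sum_C\left(\frac{e(C)}{m}-\Big(\frac{\operatorname{vol}(C)}{2m}\Big)^2\right),
\]
where $e(C)$ counts the edges inside the cluster $C$ and $\operatorname{vol}(C)$ is the sum of its degrees. The maximum modularity converges along convergent sequences of positive edge density \cite{JLMSS}. We now show that no consistent algorithm can guarantee any positive fraction of it.

\begin{utheorem}\label{TC}
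For every $\epsilon>0$ there are convergent sequences $(G_n)$ and $(G_n')$, of positive limiting edge density, with the following properties.
\begin{enumerate}
\item For large $n$, the graph $G_n$ has a clustering of modularity at least $1-\epsilon$. The output of every structurally consistent clustering algorithm on $G_n$ has modularity $o(1)$.
\item For large $n$, the graph $G_n'$ has a cut containing at least a fraction $1-\epsilon$ of its edges. Every structurally consistent algorithm that outputs at most two unnamed clusters cuts at most a fraction $1/2+o(1)$.
\end{enumerate}
\end{utheorem}

The constant $1/2$ is sharp, since a rounding of the constant statistic $1/2$ attains it on dense graphs.

\begin{proof}
Let $\Omega=\R/\mathbb Z$, and write $|x|$ for the distance to $0$. Fix $k\ge3$ with $2/k<\epsilon$, put $\rho=4/k^2$, and define
\[
W(x,y):=\mathbf 1_{|x-y|\le\rho/2},\qquad W'(x,y):=\mathbf 1_{|x-y-1/2|\le\rho/2}.
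\]
Both graphons are twin-free and invariant under rotations. Let $G_n\to W$ and $G_n'\to W'$ be the simple graphs they induce on $n$ equally spaced points.

The mean length of an edge of $W$ is $\rho/4$. The partition into $k$ equal arcs therefore cuts a fraction $k\rho/4=1/k$ of the edges, and its modularity tends to $1-2/k$. Similarly, two semicircles cut a fraction $1-\rho/2$ of the edges of $W'$.

Let $f_p$ be the limit output of a consistent clustering algorithm at $W$ or $W'$. By Theorem \ref{TA}(1), rotations permute the $p_i$. Each nonzero $p_i$ has a finite orbit, because $\sum_i\int p_i\le1$. The rotation group is connected, so it fixes $p_i$. Hence $p_i$ is constant. By Lemma \ref{Lmixed}(1), the partition of a random sample is asymptotically independent of its edges. Both terms in the modularity therefore tend to $\sum_ip_i^2$. With at most two clusters, the fraction of edges cut tends to $2p_1(1-p_1)\le1/2$.
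\end{proof}

\subsection{Randomized algorithms}\label{Srandom}

We say that a randomized coloring or clustering algorithm \emph{attains} the mixed partition $p$ of $W$ if it is consistent in law at every graphon and $\Lambda(W)$ is the point mass at $\bt(W,f_p)$.

\begin{utheorem}\label{TD}
Let $p$ be a mixed partition of a twin-free graphon $W$. Some randomized algorithm attains $p$. If $\Gamma$ is a Lie group, the following are equivalent.
\begin{enumerate}
\item Some algorithm of bounded list size attains $p$.
\item Some maximal torus of $\Gamma$ fixes $f_p$.
\item The orbit $\Gamma f_p$ has nonzero Euler characteristic.
\end{enumerate}
\end{utheorem}

\begin{ex}
Let $W(x,y)=(1+\langle x,y\rangle)/2$ on the sphere $S^d$, so that $\Gamma=O(d+1)$. A maximal torus fixes a nonzero vector exactly when $d$ is even. So for $d\ge1$, the clustering into two hemispheres is never attained by a deterministic algorithm, and it is attained with bounded list size if and only if $d$ is even.
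\end{ex}

The proof uses the following result, proved in Appendix \ref{AppB}. Its point is that $L$ does not depend on the space $X$.

\begin{prop}\label{Ptorus}
Let $K$ be a compact Lie group with maximal torus $\T$. There is an integer $L$ with the following property. For every compact metrizable $K$-space $X$, there is a weakly continuous $K$-invariant map $x\mapsto\sigma_x$ to the probability measures on $X/\T$, such that $\sigma_x$ is supported on at most $L$ points of $Kx/\T$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{TD}]
Given $G$, choose $T\in\mathcal T(G)$, draw $g\in\Gamma$ from Haar measure, and output a rounding of $\Pi(Tgp)$. For any graphon $W'$, the law of $b_T(g)$ does not depend on $T\in\mathcal T(W')$. By \eqref{Eb}, this algorithm is consistent in law. It attains $p$, since $b_I$ is constant with value $\bt(W,f_p)$.

The equivalence of (2) and (3) is the theorem of Hopf and Samelson \cite{HS}: a homogeneous space of a compact Lie group has nonzero Euler characteristic if and only if the stabilizer contains a maximal torus.

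Suppose that a maximal torus $\T$ fixes $f_p$. Let $X\subset C(\Gamma,\mathcal Q)$ be the set of all $b_T$, over all graphons $W'$ and all $T\in\mathcal T(W')$. It is compact, by \eqref{Eb} and the compactness of $\Wh$. The group $\Gamma$ acts continuously on $X$ by translation, with $g\cdot b_T=b_{Tg^{-1}}$. Since $\T$ fixes $f_p$, evaluation at the identity descends to a continuous map $X/\T\to\mathcal Q$.

Apply Proposition \ref{Ptorus} to $X$, and let $\Lambda_0(W')$ be the image of $\sigma_{b_T}$ under this map. It does not depend on $T\in\mathcal T(W')$. It is supported on at most $L$ profiles of mixed partitions of $W'$. By \eqref{Eb}, $\Lambda_0(G_n)\to\Lambda_0(W')$ whenever $G_n\to W'$. Given $G$, round each of these at most $L$ mixed partitions, and output the results with the weights given by $\Lambda_0(G)$. This algorithm attains $p$, so (2) implies (1).

Finally, suppose that (1) holds with list size $L$ and (2) fails. Then a maximal torus $\T$ fixes no point of $\Gamma f_p$. By compactness of this orbit, we can choose $S_0$ and $V$ in Section \ref{Ssym} so that $K\cdot Pf_p$ misses the fixed subspace $R^\T$. Choose a circle $C\subset\T$ with $R^C=R^\T$. Write $R=R^C\oplus\mathbb C^d$, where $C$ acts on the coordinate $z_i$ with weight $w_i\ne0$. Apply Proposition \ref{Pland} with $B=R\setminus R^C$ and $N=\dim V+2dL$, and put
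\[
m(\theta):=\Big(\int z_i^{\,l}\,d\Psi(\theta)\Big)_{1\le i\le d,\ 1\le l\le L}\in\mathbb C^{dL}.
\]
For some $i$, the law of $z_i$ under $\Psi(\theta)$ has between $1$ and $L$ nonzero atoms. By the Vandermonde determinant, its first $L$ moments cannot all vanish. Thus $m(\theta)\ne0$.

Let $q>L\max_i|w_i|$ be prime. Then $m/|m|:\Theta_N\to S^{2dL-1}$ is equivariant for $\mathbb Z/q\subset C$, which acts freely on the sphere. The Stiefel manifold $\Theta_N$ is $(2dL-1)$-connected. This contradicts Dold's theorem \cite{Dold}: for a nontrivial finite group, no $n$-connected space maps equivariantly to a free complex of dimension at most $n$.
\end{proof}

\appendix

\section{Proofs for the limit theory of outputs}\label{AppA}

\begin{proof}[Proof of Lemma \ref{Ltransport}]
Tensor products of bounded weakly convergent sequences converge weakly. This gives continuity of the profile. For the two limits, work on the coupled space. By \eqref{Ecount} and Lemma \ref{Lkappa}, replacing $t_\bullet(F,W_n)$ by $t_\bullet(F,W)$, or $\kappa_{W_n}$ by $\kappa_W$, changes the relevant integral by $o(1)$. Now condition on the coordinates in $\Omega$, and note that $M_n$ respects tensor products.
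\end{proof}

\begin{proof}[Proof of Lemma \ref{Lorbit}]
Test values are clearly $\Gamma$-invariant. Suppose they agree for $f$ and $f'$. By Theorem \ref{TLS}, the tensors $\bigotimes_jf^{s_j}$ and $\bigotimes_jf'^{s_j}$ have the same projection onto the invariant functions. This projection is the Haar average. So for Haar-random $g$, the bounded random variables $\langle gf^s,h\rangle$ have the same joint moments as the variables $\langle gf'^s,h\rangle$. Hence $gf$ and $gf'$ have the same law on a product of weakly compact balls. The supports of these laws are $\Gamma f$ and $\Gamma f'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Llaw}]
Let $W_n\to W$ in $U$. Choose a graph $G_n$ with at least $n$ vertices, within $1/n$ of $W_n$, whose profile law is within $1/n$ of $\Lambda(W_n)$. Then $G_n\to W$, so $\Lambda(W_n)\to\Lambda(W)$.

Every point in the support of $\Lambda(W)$ is a limit of profiles $\bt(G_n,f_n)$ with $G_n\to W$. By Lemma \ref{Ltransport}, it equals $\bt(W,f)$ for any weak limit point $f$ of $M_nf_n$. Finally, the measures supported on at most $L$ points of a compact metric space form a closed set.
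\end{proof}

\begin{proof}[Proof of Lemma \ref{Lmixed}]
We treat clusterings. The arguments for colorings are the same, without the tail estimates.

(1) Take an aligned sequence $G_n\to W$, and list the clusters $C_{n,1},C_{n,2},\dots$ by decreasing size. Along a subsequence, $M_n\mathbf 1_{C_{n,i}}\to p_i$ weakly for every $i$, and $p$ takes values in $\Delta$. Two random vertices lie in a common cluster of index greater than $j$ with probability at most $1/j$. Hence $M_nf_{G_n}\to f_p$.

Now color the first $j$ clusters separately, and give all other vertices one further color. The Counting Lemma with vertex weights, followed by conditioning on $\Omega$, shows that all colored homomorphism densities converge to those of $(W;p_1,\dots,p_j,1-\sum_{i\le j}p_i)$. Let $j\to\infty$ and use the same tail bound. The sampling laws then converge along the subsequence to those of $(W,p)$.

If the algorithm is consistent at $W$, then by Lemma \ref{Lorbit} and part (2), $p$ is unique up to $\Gamma$ and reordering. So the sampling laws converge along the whole sequence. Conversely, each test value is, up to $o(1)$, the probability of an event concerning a sample of fixed size.

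(2) Consider the finite measure $\sum_i(\int p_i)^2\delta_{p_i}$ on the weakly compact set of $[0,1]$-valued functions. The integral of $q\mapsto\prod_{l=1}^k\langle q,h_l\rangle$ against it equals $\langle f_p^{k+2},1\otimes1\otimes h_1\otimes\cdots\otimes h_k\rangle$. By the Stone--Weierstrass theorem, $f_p$ determines this measure, and hence the nonzero $p_i$ with their multiplicities.

(3) Replace $p$ by $q$ one tensor factor at a time, and apply the Cauchy--Schwarz inequality in the index $i$. Every vector in $\Delta$ has $\ell^2$ norm at most $1$, so
\[
|f_p^r(x)-f_q^r(x)|\le\sum_{l=1}^r\|p(x_l)-q(x_l)\|_{\ell^2}.
\]
Integrating gives the claim.

(4) Assign the vertices to parts independently according to $p$. For a fixed test $H$, the expected test value is $t(H,G,f_p)+O_H(1/n)$. Reassigning one vertex changes the value by $O_H(1/n)$, so its variance is $O_H(1/n)$. The expected distance between the profiles is therefore $o(1)$, uniformly. As the rounding, take the first partition, in a fixed ordering, that minimizes this distance.
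\end{proof}

\section{Bounded reduction to a maximal torus}\label{AppB}

We use the standard theory of compact transformation groups \cite{Bredon}, together with the following result.

\begin{theorem}[Oliver \cite{Oliver}]\label{TOliver}
Every compact connected nonabelian Lie group acts smoothly on some closed disk with no point fixed by the whole group.
\end{theorem}

\begin{lemma}\label{Lcover}
Let $K$ be a compact connected simple Lie group with trivial center. There are proper closed subgroups $K_1,\dots,K_q$ such that, for every compact metrizable $K$-space $X$, the set $X\setminus X^K$ is a union of invariant open sets $Y_1,\dots,Y_q$ admitting continuous equivariant maps $Y_i\to K/K_i$.
\end{lemma}

\begin{proof}
We first find an orthogonal representation $V$ with $V^K=0$, and with $V^H\ne0$ for every proper closed subgroup $H$. Embed $K$ in $SO(\mathfrak k)$ by the adjoint representation, which is irreducible. Let $V_n$ be the space of polynomial functions on $K$ of degree at most $n$ and mean zero, under left translation.

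Suppose that for each $n$ some proper closed subgroup $H_n$ has $V_n^{H_n}=0$. Then polynomials of degree at most $n$ have the same average over $H_n$ as over $K$. For $n\ge2$, average the conjugates of the orthogonal projection onto the Lie algebra of $H_n$. Over $H_n$ we obtain the projection itself, and over $K$ we obtain a scalar. So $H_n$ is finite. By Jordan's theorem, $H_n$ has an abelian subgroup of index at most a constant $J$. Two random elements of $H_n$ thus commute with probability at least $J^{-2}$. But the uniform measures on $H_n$ converge weakly to Haar measure, and the commuting pairs form a closed null subset of $K^2$. This contradiction shows that some $V=V_n$ works.

Now let $(\phi_j)$ be dense in the unit ball of the continuous equivariant maps $X\to V$. By the equivariant Tietze theorem, the vectors $\phi_j(x)$ span $V^{K_x}$, where $K_x$ is the stabilizer of $x$. Hence
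\[
A(x):=\sum_j2^{-j}\phi_j(x)\phi_j(x)^*\in\operatorname{End}(V)
\]
is continuous and equivariant, and has range $V^{K_x}$. Suppose that $K_x\ne K$ and that $A(x)$ is fixed by $K$. Then $V^{K_x}$ is a nonzero subrepresentation of $V$. The group $K$ acts on it nontrivially, hence faithfully, so $K_x$ is trivial.

It follows that $X\setminus X^K$ is the union of two invariant open sets: the set where $A(x)$ is not fixed, and the set where $K$ acts freely. The first maps equivariantly to the unit sphere $\Sigma$ of the orthogonal complement of $\operatorname{End}(V)^K$. The second is a principal $K$-bundle over a metrizable base. It maps equivariantly to the disk $D$ of Theorem \ref{TOliver}, because the associated bundle with contractible fiber $D$ has a section.

The compact $K$-spaces $\Sigma$ and $D$ have no fixed points and do not depend on $X$. Cover them by finitely many tubes around orbits, and take the preimages of these tubes.
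\end{proof}

\begin{proof}[Proof of Proposition \ref{Ptorus}]
Say that $K$ \emph{reduces to} a closed subgroup $H$ if the conclusion holds with $H$ in place of $\T$. We record four facts.
\begin{itemize}
\item[(a)] If $K$ reduces to $H$, it reduces to every closed subgroup containing a conjugate of $H$: push the measures forward.
\item[(b)] Reduction is transitive: integrate one family of measures against the other.
\item[(c)] $K$ reduces to its identity component: average over the cosets.
\item[(d)] If $N$ is closed and normal, and $K/N$ reduces to $H/N$, then $K$ reduces to $H$: use the space $X/N$.
\end{itemize}

We argue by induction on $\dim K$. First let $K$ be connected and simple with trivial center. Take the maps $\pi_i:Y_i\to K/K_i$ from Lemma \ref{Lcover}. If $x\in Y_i$ and $\pi_i(x)=kK_i$, then the point $K_ik^{-1}x\in X/K_i$ is well defined. It depends continuously on $x$ and is constant on $K$-orbits. By induction, $K_i$ reduces to a torus, which is conjugate into $\T$. Applying this reduction at the point just defined gives a continuous invariant family $(\sigma^i_x)_{x\in Y_i}$ of probability measures on $X/\T$. Each is supported on at most $L_i$ points of $Kx/\T$, where $L_i$ depends only on $K_i$.

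Choose an invariant partition of unity $(\lambda_i)$ on $X\setminus X^K$ subordinate to $(Y_i)$, and put $\sigma_x=\sum_i\lambda_i(x)\sigma_x^i$. For $x\in X^K$, let $\sigma_x$ be the point mass at $x$. Continuity holds at such a point because the orbits of nearby points stay near it. This settles the simple case, with $L=\sum_iL_i$.

In general, by (c) we may assume that $K$ is connected, and there is nothing to prove if it is a torus. Otherwise $K$ has a simple quotient $K/N$ with trivial center. This quotient reduces to its maximal torus $H/N$, so $K$ reduces to $H$ by (d). Since $\dim H<\dim K$, the group $H$ reduces to a torus. Facts (a) and (b) complete the proof.
\end{proof}

\end{document}
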